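# Pruning Need Not Hurt Robustness: A Nonlinear Kadison–Singer Theorem for Neural Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A pruned policy should behave like the dense one on every observation, including those chosen by an adversary. For linear layers, masks with this property come from the solution of the Kadison–Singer problem. We prove a nonlinear version of that theorem. Let $A_1,\dots,A_m$ have boundedly many rows and Frobenius norms at most $\delta$, with $\sum_jA_j^\top A_j\preceq I$. For any normalized, locally Lipschitz functions $\psi_j$ that are positively homogeneous of degree two, there are signs such that
$$\Big|\sum_j\pm\,\psi_j(A_jx)\Big|\le C\delta\log^2(1/\delta)\,|x|^2\qquad\text{for all }x.$$
The bound is independent of the dimension and the number of terms, and it needs no convexity, symmetry or smoothness.

It follows that a ReLU layer with no dominant neuron splits into disjoint subnetworks, each reproducing the dense network on all inputs. Moreover, at fixed depth and accuracy, every ReLU network can be pruned to width *linear* in its stable ranks without increasing its spectral robustness certificate. The pruned policy approximately retains its value against every state adversary. The dependence on stable rank is optimal even if retraining is allowed.

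## 1 Introduction

Reinforcement learning (RL) policies act on observations that an attacker may be able to alter. State-adversarial Markov decision processes (SA-MDPs) model this threat (Zhang et al., 2020). Policies are also often pruned before deployment, so it matters whether a much smaller network can be as reliable under attack as the original.

Pedley et al. (2025) show that a norm-based bound on the robustness gap never increases under pruning. They also bound the regret of a pruned policy by three terms: the regret of the dense policy, a loss from pruning, and the robustness gap. These results do not say how much can safely be removed. The certificate decreases even when every weight is deleted, and the loss term is proportional to the norm of the deleted weights. Actual robustness can also deteriorate: the network $\sigma(s)-\sigma(s)$ ignores all perturbations until one of its neurons is removed.

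We ask whether there is always a small subnetwork that preserves both the behaviour and the certificate of a policy. Because the adversary chooses the input, the approximation must be uniform. For a linear layer, the existence of good masks is Weaver's form of the Kadison–Singer problem, solved by Marcus, Spielman and Srivastava (2015). Their proof uses characteristic polynomials, which are unavailable once an activation is inserted. We show that **the Kadison–Singer phenomenon holds for nonlinear functions with the same scaling as a quadratic form**.

**Our contributions.**

- *Nonlinear signing:* We prove a dimension-free signing theorem for sums of homogeneous functions of degree two (Theorem 3.1).
- *Pruning guarantees:* We partition wide layers into disjoint, uniformly accurate masks. We also prune deep networks to width linear in their stable ranks, with a value guarantee under every attack (Theorems 3.2–3.4).
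- *Limits of pruning:* We show that the width is optimal in the stable rank, and optimal in the accuracy up to logarithms. We also show that homogeneity cannot be dropped (Theorem 3.5).

## 2 Related work

### 2.1 Pruning and robustness

**Robust subnetworks.** Sparse subnetworks can match dense networks in accuracy (Frankle and Carbin, 2019) and retain much of their adversarial accuracy (Sehwag et al., 2020). Malach et al. (2020) approximate a target network by pruning a larger random one. Here the target itself is pruned.

**Compression guarantees.** The closest pruning result is that of Hsu et al. (2021). They sample neurons to reach widths governed by the stable ranks. Their error is measured in mean square on a fixed data set, and they insert projections between layers. El Cheairi et al. (2025) also insert projections, and note the difficulty of controlling the spectral norms of pruned matrices. Our guarantees hold on all inputs and control these norms.

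### 2.2 Sparsification and signing

**Quadratic forms.** Batson, Spielman and Srivastava (2012) construct linear-size weighted sparsifiers, and Cohen et al. (2016) give a version for matrix products in terms of stable rank. Marcus et al. (2015) prove the stronger signing statement formulated by Weaver (2004).

**Nonlinear sums.** Chaining sparsifies hypergraph energies and generalized linear models, with logarithmic factors in the dimension (Lee, 2023; Jambulapati et al., 2024; Liu and Zhang, 2026). Reis and Rothvoss (2026) obtain linear size for $\ell_1$, and a recent preprint (arXiv:2612.13781) treats $L_p$ norms with $0<p\le2$ and equal weights. These are sparsification results. Theorem 3.1 signs every term and allows nonconvex terms that change sign.

**Techniques.** Our final step is the signing principle from the proof of the Komlós conjecture by Guo, Fang and Lu (2026), in the elementary form of Karingula and Lovett (2026). Akbas and Sra (2026) used that principle to reprove the linear Kadison–Singer theorem. These three preprints are cited from memory, and the one lemma we need is proved in full.

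We also borrow interpolation decompositions (van Handel, 2018), signed hashing and random rescaling (Charikar et al., 2002; Andoni et al., 2011), and chaining of mutual information (Russo and Zou, 2016; Asadi et al., 2018). Repeated halving is a standard way to apply signing theorems (Nitzan et al., 2016).

## 3 Pruning Guarantees in SA-MDPs

### 3.1 Setting

We write $|x|$ for the Euclidean norm, and $\|W\|$ and $\|W\|_F$ for the spectral and Frobenius norms. A network of depth $L\ge2$ computes
$$h_0=s,\qquad h_\ell=\sigma(W_\ell h_{\ell-1}+b_\ell)\quad(\ell<L),\qquad g_\theta(s)=W_Lh_{L-1}+b_L,$$
with all $W_\ell\ne0$. The activation is 1-Lipschitz and positively homogeneous, as ReLU and leaky ReLU are. Define
$$r_\ell=\frac{\|W_\ell\|_F^2}{\|W_\ell\|^2},\qquad \Lambda_\theta=\prod_{\ell=1}^L\|W_\ell\|,\qquad \Gamma_\theta(s)=\Lambda_\theta|s|+\sum_{\ell<L}|b_\ell|\prod_{i>\ell}\|W_i\|.$$
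The *stable rank* $r_\ell$ is at most the rank of $W_\ell$. The *certificate* $\Lambda_\theta$ bounds the Lipschitz constant and is no larger than the surrogate of Pedley et al. The quantity $\Gamma_\theta(s)$ is the usual norm bound on $|g_\theta(s)-b_L|$.

**Pruning.** To *gate* hidden layer $\ell$ by a diagonal matrix $T\succeq0$ is to replace $(W_\ell,b_\ell,W_{\ell+1})$ by
$$(T^{1/2}W_\ell,\;T^{1/2}b_\ell,\;W_{\ell+1}T^{1/2}).$$
This multiplies the contribution of neuron $j$ by $T_{jj}$, and deletes the neuron if $T_{jj}=0$. The *leverage* of that neuron is
$$\mathrm{lev}_j=\frac{|(W_{\ell+1})_{\cdot j}|^2}{\|W_{\ell+1}\|^2}+\frac{|(W_\ell)_{j\cdot}|^2}{\|W_\ell\|^2}+\frac{b_{\ell,j}^2}{|b_\ell|^2},$$
where $0/0=0$. The leverages sum to at most $r_\ell+r_{\ell+1}+1$.

**Policies and adversaries.** The policy $\pi_\theta(\cdot|s)$ is either $\mathcal N(g_\theta(s),\Sigma)$ with fixed $\Sigma\succ0$, or $\mathrm{softmax}(g_\theta(s))$. Put $c_\pi=(2\pi\lambda_{\min}(\Sigma))^{-1/2}$ in the first case and $c_\pi=1/2$ in the second. Rewards are bounded in absolute value by $R_{\max}$, the discount is $\gamma$, and $\alpha=2R_{\max}/(1-\gamma)^2$.

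An adversary $\nu$ replaces each true state by an observation in the state space $\mathcal S$. It may be randomized and history dependent. We write $V^{\theta,\nu}$ for the resulting value and $V^\theta$ for the clean value.

### 3.2 A nonlinear Kadison–Singer theorem

A *system* consists of linear maps $A_1,\dots,A_m:\mathbb R^n\to\mathbb R^q$ and functions $\psi_j:\mathbb R^q\to\mathbb R$ such that, for all $x,y,y'$ and all $t\ge0$,
$$\sum_j|A_jx|^2\le|x|^2,\qquad \psi_j(ty)=t^2\psi_j(y),\qquad |\psi_j(y)-\psi_j(y')|\le(|y|+|y'|)\,|y-y'|.$$

**Theorem 3.1 (Nonlinear Kadison–Singer).** *Suppose a system satisfies $\max_j\|A_j\|_F\le\delta\le1/2$. Then there is $\chi\in\{\pm1\}^m$ such that*
$$\Big|\sum_{j=1}^m\chi_j\psi_j(A_jx)\Big|\le C_q\,\delta\log^2(1/\delta)\,|x|^2\qquad\text{for all }x\in\mathbb R^n.$$
*The constant $C_q$ depends only on $q$.*

Taking $\psi_j(y)=|y|^2$ recovers Weaver's conjecture, with a bound weaker than that of Marcus et al. by the factor $\log^2(1/\delta)$. Taking $\psi_j(y)=y_1\sigma(y_2)$ describes a hidden layer paired with an output direction.

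Independent random signs cannot achieve this bound. If each of $n$ orthogonal directions carries $\delta^{-2}$ identical terms, then for large $n$ some direction is likely to receive only one sign.

**Idea of the proof.** We first show that a random sign vector is very close in $\ell_1$ to a real vector of low discrepancy. Otherwise, duality supplies a measure on inputs that correlates with the signs. We superpose many rescaled inputs drawn from this measure. The correlation survives, but the resulting object carries too little information about the signs to support it.

This yields a distribution on low-discrepancy vectors that is nearly invariant under translation along an average coordinate. An orthogonal decomposition upgrades the invariance to every coordinate, and the signing principle finishes the proof.

### 3.3 Size–robustness trade-offs

Below, $c$ and $C$ are positive absolute constants and $0<\varepsilon\le1/2$.

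**Theorem 3.2 (Disjoint accurate masks).** *Fix a hidden layer. Let $K$ be a power of two with*
$$K\max_j\mathrm{lev}_j\le c\,\varepsilon^2/\log^4(1/\varepsilon).$$
*Then its neurons can be partitioned into $K$ sets such that, for each set $S$, gating by $T=K\operatorname{diag}(\mathbf 1_S)$ gives parameters $\theta'$ with*
$$|g_{\theta'}(s)-g_\theta(s)|\le\varepsilon\,\Gamma_\theta(s)\quad\text{for all }s,\qquad \Lambda_{\theta'}\le(1+\varepsilon)\Lambda_\theta.$$

Each subnetwork uses a binary mask and one common scale factor, as in dropout. If the leverages are comparable and $K$ is maximal, the average set has $O((r_\ell+r_{\ell+1})\varepsilon^{-2}\log^4(1/\varepsilon))$ neurons. Allowing a separate gate for each neuron removes the assumption on leverages.

**Theorem 3.3 (Width linear in the stable rank).** *Every network can be gated so that each hidden layer $\ell$ retains at most*
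$$C\,(r_\ell+r_{\ell+1})\,(L/\varepsilon)^2\log^4(L/\varepsilon)$$
*neurons, and the resulting parameters satisfy*
$$|g_{\theta'}(s)-g_\theta(s)|\le\varepsilon\,\Gamma_\theta(s)\quad\text{for all }s,\qquad \Lambda_{\theta'}\le\Lambda_\theta.$$

Neither the original widths nor the input dimension enters this bound. The gates do not depend on the environment or the attack.

**Theorem 3.4 (Value under every attack).** *Let $\theta'$ be as in Theorem 3.3, and put $\Gamma=\sup_{s\in\mathcal S}\Gamma_\theta(s)$. For every adversary $\nu$ and every state $s$,*
$$|V^{\theta',\nu}(s)-V^{\theta,\nu}(s)|\le\alpha c_\pi\varepsilon\Gamma.$$
*The same bound therefore holds for clean values, and for worst-case values over any class of adversaries. If $\nu$ moves observations by Euclidean distance at most $\varepsilon_{\rm adv}$, then*
$$V^{\theta'}(s)-V^{\theta',\nu}(s)\le\alpha c_\pi\Lambda_\theta\,\varepsilon_{\rm adv}.$$

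**Interpretation.** For any comparator value $\bar V$, the two inequalities give
$$\bar V-V^{\theta',\nu}\le\underbrace{\bar V-V^\theta}_{\text{dense regret}}+\underbrace{\alpha c_\pi\varepsilon\Gamma}_{\text{pruning}}+\underbrace{\alpha c_\pi\Lambda_\theta\varepsilon_{\rm adv}}_{\text{attack}}.$$
This has the form of the decomposition of Pedley et al. Its middle term is now controlled by the number of neurons that remain, however many are removed.

**Theorem 3.5 (Limits of pruning).**

*(a) For every integer $r\ge1$ and every $\varepsilon\le1/10$, there is a bias-free ReLU network with $L=2$ and $r_1+r_2\le3r$ with the following property. Any feedforward network approximating it within $\varepsilon\Lambda_\theta$ on the unit ball has at least $r/(400\varepsilon^2)$ neurons in its first hidden layer.*

*(b) Suppose each neuron may have its own 1-Lipschitz activation vanishing at zero. For every integer $n\ge1$, there are $r$ and a bias-free network with $L=2$, $\Lambda_\theta=1$ and $r_1=r_2=r$ such that every gating retaining at most $nr/4$ neurons has error at least $1/4$ on the unit ball.*

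Part (a) applies to retraining and distillation as well as pruning. Part (b) shows that no width bound linear in the stable rank holds for general Lipschitz activations.

## 4 Conclusion and Future Work

We extended the Kadison–Singer theorem from quadratic forms to nonlinear homogeneous functions. For ReLU policies of fixed depth, this determines the order of the worst-case width needed to preserve behaviour to fixed accuracy under all attacks: it is linear in the stable rank.

**Limitations and Future Work.** The proofs establish existence and give no efficient algorithm. In particular, they make no claim about magnitude pruning. The error is measured against $\Gamma_\theta$, which can greatly exceed the actual output. We do not know whether the logarithms or the factor $L^2$ are necessary. The case of tanh is open, since Theorem 3.5(b) uses specially constructed activations.

# Appendices

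## A Proof of Theorem 3.1

For a system, put
$$\Psi(x)=(\psi_j(A_jx))_{j\le m},\qquad N(u)=\sup_{|x|\le1}|\langle u,\Psi(x)\rangle|.$$
Since $\|\Psi(x)\|_1\le|x|^2$, the seminorm $N$ satisfies $N(u)\le\|u\|_\infty$. We may therefore assume that $\delta$ is smaller than a constant depending on $q$.

The notation $\lesssim$ hides constants depending only on $q$. The matrix $A$ stacks the $A_j$, so $\|A\|\le1$. We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information. The total variation distance between a probability measure $P$ and its translate by $v$ is $\Delta(P,v)$.

### A.1 Three lemmas

The first lemma and its proof follow Karingula and Lovett, after Guo, Fang and Lu.

**Lemma A.1 (Signs from near invariance).** *Let $P$ be a compactly supported probability measure on $\mathbb R^k$ with mean $\bar u$. If $\Delta(P,6v_j)\le1/3$ for $j=1,\dots,m$, then there are signs with $\bar u+\sum_j\chi_jv_j\in\operatorname{conv}\operatorname{supp}P$.*

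**Proof.** Induct on $m$, for all $k$ at once. The case $m=0$ is immediate. Let $P_\pm$ be the translates of $P$ by $\pm3v_m$. Define a probability measure $P'$ on $\mathbb R^k\times\{0,1\}$ by placing $\frac12\max(P_+,P_-)$ at height $0$ and $\frac12\min(P_+,P_-)$ at height $1$. Its mean is $(\bar u,b)$, where $b=(1-\Delta(P,6v_m))/2\ge1/3$.

Sorting a pair of numbers is an $\ell_1$ contraction. Applying this to densities gives $\Delta(P',(v,0))\le\Delta(P,v)$ for every $v$. By induction, some $y=\bar u+\sum_{j<m}\chi_jv_j$ has $(y,b)\in\operatorname{conv}\operatorname{supp}P'$.

In such a convex combination, the points at height $1$ have total weight $b$. For those points both $x\pm3v_m$ lie in $\operatorname{supp}P$, and for the points at height $0$ at least one does. Hence there is $a$ with $|a|\le2/3$ such that $y+3(a+t)v_m\in\operatorname{conv}\operatorname{supp}P$ for all $|t|\le1/3$. Choose $t$ so that $a+t\in\{\pm1/3\}$. ∎

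**Lemma A.2 (Correlation costs information).** *If $\chi$ is uniform on $\{\pm1\}^m$ and $f\in\mathbb R^m$ is a bounded function of a random variable $\mathcal D$, then*
$$\mathbb E\langle\chi,f\rangle\le\sqrt{2\,I(\chi;\mathcal D)\,\mathbb E|f|^2}.$$

**Proof.** Under the product of the marginals, $\exp(a\langle\chi,f\rangle-a^2|f|^2/2)$ has mean at most $1$. The variational formula for relative entropy gives $a\,\mathbb E\langle\chi,f\rangle\le I(\chi;\mathcal D)+a^2\mathbb E|f|^2/2$. Optimize over $a>0$. ∎

**Lemma A.3 (Sparse superpositions).** *Let $(\xi_i)$ be a Poisson process on $\mathbb C^q$ whose finite intensity $\lambda$ is invariant under multiplication by cube roots of unity. Let $F$ take values in a Euclidean space, vanish on $\{|u|\le\tau\}$, and satisfy*
$$|F(u+u')-F(u)-F(u')|\le C_0\min(|u|,|u'|,\tau).$$
*If $a=\int\min(|u|^2/\tau^2,1)\,d\lambda\le1/2$, then*
$$\mathbb E\Big|F\Big(\sum_i\xi_i\Big)-\sum_iF(\xi_i)\Big|\le3C_0\tau a^{3/2}.$$

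**Proof.** Rescale so that $\tau=1$, and write $[u]=\min(|u|,1)$. The left side of the hypothesis vanishes when $|u|,|u'|\le1/2$, so it is always at most $2C_0[u][u']$.

Put $X=\sum\xi_i$ and $R=F(X)-\sum F(\xi_i)$. Let $X'$ sum the points of norm at most $1$, and let $B$ be the event that a larger point occurs. Both $[X]^2$ and $\mathbf 1_{R\ne0}$ are at most $\mathbf 1_B+|X'|^2$. Invariance gives $\mathbb EX'=0$, so both have mean at most $a$.

The Poisson Poincaré inequality bounds the variance of a square-integrable functional by the $\lambda$-integral of its mean squared change when a point is added (Last and Penrose, 2017, Chapter 18). Thus
$$\mathbb E|R|^2-|\mathbb ER|^2\le\int\mathbb E|F(X+u)-F(X)-F(u)|^2\,d\lambda(u)\le4C_0^2a^2.$$
Also $(\mathbb E|R|)^2\le a\,\mathbb E|R|^2$ by Cauchy–Schwarz. It follows that $\mathbb E|R|^2\le8C_0^2a^2$, and then $\mathbb E|R|\le3C_0a^{3/2}$. ∎

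### A.2 Random signs are almost good

**Proposition A.4.** *There is $C=C(q)$ such that the following holds with $\rho=\rho(\delta)=C\delta\log^{3/2}(1/\delta)\ge\delta$. If $\max_j\|A_j\|_F\le\delta$ and $\chi$ is uniform on $\{\pm1\}^m$, then*
$$\mathbb E\min\{\|\chi-u\|_1:N(u)\le\rho\}\le\delta^4m.$$

**Proof.** Replace $A_j$ by $A_j\oplus A_j$ and $\psi_j$ by $\psi_j(y)-\psi_j(y')$. This leaves $N$ unchanged and makes $\mathcal C=\operatorname{conv}\{\Psi(x):|x|\le1\}$ symmetric. We continue to write $q$ and $n$ for the doubled dimensions. Now $\|A_j\|_F\le2\delta$. Set
$$D=\lceil6\log_2(1/\delta)\rceil,\qquad\kappa=2^{-D}\le\delta^6.$$

**Step 1: duality.** The set $\{N\le\rho\}$ is $\rho$ times the polar of $\mathcal C$. Its $\ell_1$ distance from $\chi$ therefore equals
$$\max\{\langle\chi,v\rangle-\rho t:\ \|v\|_\infty\le1,\ t\ge0,\ v\in t\mathcal C\}.$$
For each $\chi$, fix a maximizer. Write $v=\int\Psi\,d\mu$, where $\mu$ is a finitely supported measure of mass $t$ on the unit ball. The distance is nonnegative, so $t\le m/\delta$.

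Put $M=\mathbb Et+\kappa m$. We will prove
$$\mathbb E\langle\chi,v\rangle\lesssim\delta D^{3/2}M+\kappa m/\delta,\tag{1}$$
with a constant independent of $C$. For large $C$, the term involving $\mathbb Et$ is at most $\rho\,\mathbb Et$. The remaining terms are $O(\delta^5m)$, so (1) proves the proposition.

**Step 2: reduction to one scale.** Let $\omega(a)=(1-|\log_2a-1|)_+$ for $a>0$, and $\omega(0)=0$. Put $\phi_j(y)=\psi_j(y)\omega(|y|)$. These functions are supported on $1\le|y|\le4$, are uniformly bounded and Lipschitz, and satisfy
$$\psi_j(y)=\sum_{k\in\mathbb Z}4^k\phi_j(2^{-k}y).$$

Let $\lambda$ be the sum over $k$ of $4^k$ times the image of $\mu$ under $x\mapsto2^{-k}x$, restricted to points where some $\phi_j(A_jx)$ is nonzero. This measure depends on $\chi$ and has finite support. For every $\tau>0$,
$$\int\phi_j(A_jx)\,d\lambda=v_j,\qquad\sum_j\lambda\{|A_jx|\ge\tau\}\le2t/\tau^2.\tag{2}$$
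The inequality follows by summing $4^k$ over $2^k\le|A_jx|/\tau$.

**Step 3: integer approximations.** For $x\in\mathbb R^n$ and $d\in\mathbb Z$, let $x_d$ be the shortest vector with $\|A(x-x_d)\|_\infty\le2^d$. Put $\mathcal E_d(x)=|x_{d-1}|^2-|x_d|^2$. The vectors $x_d$ are projections of the origin onto nested convex sets containing $x$. Hence $\mathcal E_d\ge0$ and
$$\sum_d\mathcal E_d(x)\le|x|^2,\qquad|x_{d'}-x_d|^2\le\sum_{d'<i\le d}\mathcal E_i(x)\quad(d'<d).$$
Since $\mathcal E_d(2^{-k}x)=4^{-k}\mathcal E_{d+k}(x)$, we obtain $\int\mathcal E_d\,d\lambda\le t$ for every $d$.

The optimality conditions for $x_d$ give $x_d=A^\top c_d$ with $\langle c_d,A(x-x_d)\rangle=2^d\|c_d\|_1$. Therefore
$$\mathcal E_d(x)\ge2\langle x_d,x_{d-1}-x_d\rangle=2\langle c_d,A(x-x_d)-A(x-x_{d-1})\rangle\ge2^d\|c_d\|_1.$$
Round $c_d$ toward zero to an integer vector $\bar c_d$, and put $\bar x_d=A^\top\bar c_d$. Then $|\bar x_d-x_d|^2\le|\bar c_d-c_d|^2\le\|c_d\|_1$. For $d\ge0$ and $d'<d$, it follows that
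$$\int\|\bar c_d\|_1\,d\lambda\le2^{-d}t,\qquad\int|\bar x_d-x_{d'}|^2d\lambda\lesssim(d-d')t,\qquad\int|\bar x_d-\bar x_{d+1}|^2d\lambda\lesssim t.\tag{3}$$

**Step 4: thresholding.** Put $\tau_d=4^{-d}$. On $\mathbb C^q$, define $S_d(u)=(1-\tau_d/|u|)_+u$, with $S_d(0)=0$. This map is 1-Lipschitz, moves points by at most $\tau_d$, and commutes with unit complex scalars. In particular, it satisfies the hypothesis of Lemma A.3 with $C_0=3$. We apply it blockwise to vectors in $(\mathbb C^q)^m$.

For large $d$ we have $\bar x_d=0$. Starting there with $y_d=0$, define the following functions of $x$ by downward recursion to $d=D$:
$$\xi_d=y_{d+1}+A(\bar x_d-\bar x_{d+1}),\qquad y_d=S_d(\xi_d).$$
Finally, put $\xi_*=y_D+A(x_{-D}-\bar x_D)$. Summing the thresholds gives
$$|\xi_{d,j}-A_j\bar x_d|\le\tau_d/3,\qquad|\xi_{*,j}-A_jx|\lesssim\kappa.\tag{4}$$

If $y_{d,j}\ne0$, then $|A_j\bar x_d|\ge2\tau_d/3$. Also $|A_j(x-x_{-3d})|\le\sqrt q\,8^{-d}\le\tau_d/6$. So one of $|A_jx|$ and $|A_j(\bar x_d-x_{-3d})|$ is at least $\tau_d/4$. By (2) and (3),
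$$\sum_j\lambda\{y_{d,j}\ne0\}\lesssim d\,16^dt.\tag{5}$$

Given $\chi$, call $j$ *good* if
$$\int\min(|\xi_{d,j}|^2/\tau_d^2,1)\,d\lambda\le2^{7d}\quad\text{for all }d\ge D,\qquad\int\min(|\xi_{*,j}|^2,1)\,d\lambda\le2^{7D}.$$
By (3) and (5), the sums of these integrals over $j$ are $O(2^{5d}t)$ and $O(2^{5D}t)$. Markov's inequality, summed over $d$, gives
$$\#\{j\text{ not good}\}\lesssim\kappa^2t.\tag{6}$$

**Step 5: superpositions have low entropy.** Put $p_d=2^{-23d}$. Given $\chi$, a *$d$-sample* is a Poisson process of pairs $(x,\zeta)$, where $x$ has intensity $p_d\lambda$ and $\zeta$ is an independent uniform cube root of unity. Sums involving $\zeta$ run over the sample.

We construct a discrete approximation $Y_d$ to $\sum\zeta y_d(x)$. Take $Y_d=0$ at a level large enough for all $\chi$ and all atoms of $\lambda$. To descend, realize a $d$-sample as the union of $2^{23}$ conditionally independent $(d+1)$-samples, with approximations $Y_{d+1}^h$. Define
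$$Z_d=\sum\zeta\,(\bar c_d-\bar c_{d+1})(x),\qquad Y_d=S_d\Big(\sum_hY_{d+1}^h+AA^\top Z_d\Big).$$

If the $Y^h_{d+1}$ were exact, the argument of $S_d$ would be $\sum\zeta\xi_d(x)$. For good $j$, Lemma A.3 applies to its $j$th block with $a\le2^{-16d}$. The conditional mean error at level $d$ is therefore at most $2^{23}$ times that at level $d+1$, plus $O(p_d2^{-d})$. Writing $p=p_D$ and summing gives
$$\mathbb E\Big[\,\Big|Y_{D,j}-\sum\zeta y_{D,j}(x)\Big|\ \Big|\ \chi\Big]\lesssim p\kappa\qquad(j\text{ good}).\tag{7}$$

Next we bound the entropy, including the randomness of $\chi$. Separate the contributions to each coordinate of $Z_d$ by their sign and by $\zeta$. This describes $Z_d$ by $6qm$ nonnegative integers. By (3), their average mean is at most
$$a_d=\frac{p_d2^{-d}M}{3qm}\in\Big[\frac{2^{-25d}}{3q},\,1\Big].$$
A nonnegative integer variable of mean $a$ has entropy at most $(1+a)\log(1+a)-a\log a$. This function is increasing and concave, and is at most $a(2+\log(1/a))$ for $a\le1$. Hence $H(Z_d)\lesssim d2^{-d}p_dM$. Subadditivity gives $H(Y_d)\le2^{23}H(Y_{d+1})+H(Z_d)$, so
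$$H(Y_D)\lesssim pD\kappa M.\tag{8}$$

**Step 6: an estimator of $v$.** For a $D$-sample, put
$$z=\sum\zeta\,(x_{-D}-\bar x_D),\qquad U=Y_D+Az.$$
Since $\mathbb E\zeta=0$, (3) gives $\mathbb E|z|^2\lesssim pDM$. Let $n_j=\lambda\{|A_jx|\ge1/32\}$, so that $\sum_jn_j\lesssim t$.

Suppose $F:\mathbb C^q\to\mathbb R$ has supremum norm and Lipschitz constant $O(1)$, vanishes on $|u|\le1/16$, and satisfies $F(\zeta y)=F(y)$ for real $y$. Then, for good $j$,
$$\Big|\mathbb E[F(U_j)\mid\chi]-p\int F(A_jx)\,d\lambda\Big|\lesssim p\kappa(1+n_j).\tag{9}$$
Indeed, (7) replaces $U_j$ by $\sum\zeta\xi_{*,j}$ at cost $O(p\kappa)$. Lemma A.3 moves $F$ inside this sum at the same cost. Finally, (4) replaces $\xi_{*,j}$ by $A_jx$ at cost $O(p\kappa n_j)$, because both values of $F$ vanish unless $|A_jx|\ge1/32$.

Each $\phi_j$ extends to such a function. First put $\phi_j(\zeta y)=\phi_j(y)$ on the three subspaces $\zeta\mathbb R^q$. This is Lipschitz because $|\zeta y-\zeta'y'|\ge(|y|+|y'|)/2$ for $\zeta\ne\zeta'$. Then take a Lipschitz extension to $\mathbb C^q$, and multiply it by a radial cutoff equal to $1$ on $[1,4]$ and supported on $[1/2,5]$. Cube roots are used here because ordinary signs would require $\phi_j$ to be even.

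Take $J=\kappa/p$ conditionally independent $D$-samples, with associated variables $Y_D^h,z^h,U^h$. For $0\le i\le D$, define
$$\vartheta_i=\frac{c_0\,2^{-i}}{\sqrt D},\qquad z^{h,i}=z^h+\frac{\vartheta_i}{\delta}\,G^{h,i},\qquad U^{h,i}=Y_D^h+Az^{h,i},$$
where the $G^{h,i}$ are fresh independent standard Gaussians in $\mathbb C^n=\mathbb R^{2n}$. Each real coordinate of $U^{h,i}_j-U^h_j$ has variance at most $4\vartheta_i^2$. Choose $c_0=c_0(q)\le1$ so that
$$\mathbb P\big(|U_j^{h,0}-U^h_j|\ge1/8\big)\le p\kappa.$$

Say that sample $h$ *flags* $j$ if $|U^{h,0}_j|\ge1/4$. Let $a_j$ be the probability of this event given $\chi$. For good $j$,
$$a_j\lesssim p(n_j+\kappa),\qquad\big|\mathbb E[\phi_j(U_j^h)\mathbf 1_{h\text{ flags }j}\mid\chi]-pv_j\big|\lesssim p\kappa(1+n_j).\tag{10}$$
The first bound follows from (9) for a radial function rising from $0$ at $1/16$ to $1$ at $1/8$. The second follows from (9) for $\phi_j$, since $\phi_j(U_j^h)\ne0$ forces a flag unless the noise is large.

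Let $h(j)$ be the first sample that flags $j$. Set
$$f_j=\phi_j(U_j^{h(j)}),\qquad f_j^i=\phi_j(U_j^{h(j),i})\quad(1\le i\le D),$$
with all these values zero if no sample flags $j$. By (6) and (10),
$$\mathbb E\,\#\{\text{flagged indices}\}\lesssim\kappa M.\tag{11}$$

Given $\chi$, the mean of $f_j$ is the expectation in (10) multiplied by $\sum_{h=0}^{J-1}(1-a_j)^h$. This multiplier lies between $J(1-Ja_j)$ and $J$. Since $|v_j|\le1$, every good $j$ satisfies
$$|\mathbb E[f_j\mid\chi]-\kappa v_j|\lesssim\kappa^2(1+n_j).$$
For the other indices the difference is $O(1)$. Using (6) and $t\le m/\delta$, we obtain
$$|\mathbb E\langle\chi,f\rangle-\kappa\,\mathbb E\langle\chi,v\rangle|\lesssim\kappa^2m/\delta.\tag{12}$$

**Step 7: chaining.** The vectors $f^1,\dots,f^i$ are functions of $\mathcal D_i=(Y_D^h,z^{h,0},\dots,z^{h,i})_{h\le J}$. Computing them does not require knowing which indices are good. The relative entropy of $\mathcal N(z,a^2I)$ from $\mathcal N(0,a^2I)$ is $|z|^2/(2a^2)$. The chain rule and (8) therefore give
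$$I(\chi;\mathcal D_i)\le J\,H(Y_D)+J\sum_{l=0}^i\frac{\delta^2\,\mathbb E|z|^2}{2\vartheta_l^2}\lesssim\frac{\kappa MD\delta^2}{\vartheta_i^2}.$$
The noise at levels $i\ge1$ is independent of the flags. By (11),
$$\mathbb E|f^1|^2\lesssim\kappa M,\qquad\mathbb E|f^i-f^{i-1}|^2\lesssim\vartheta_i^2\kappa M\quad(i\ge2),\qquad\mathbb E\|f-f^D\|_1\lesssim\kappa^2M.$$
Lemma A.2 bounds the correlation of $\chi$ with $f^1$ by $O(\kappa M\delta D)$. It bounds the correlation with each of the $D-1$ increments by $O(\kappa M\delta\sqrt D)$. Thus
$$\mathbb E\langle\chi,f\rangle\lesssim\kappa M\delta D^{3/2}.$$
Together with (12), this proves (1). ∎

### A.3 A nearly invariant distribution

**Proposition A.5.** *If $\max_j\|A_j\|_F\le\delta$, there is a compactly supported probability measure $P$ on $\{N\le7\rho(\delta)\}$ such that $\sum_j\Delta(P,he_j)\le3hm$ for all $h>0$.*

**Proof.** If $m<1/\delta$, then $N\le m\delta^2\le\rho$ on $[-1,1]^m$, and the uniform measure on that cube works. Assume $m\ge1/\delta$.

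A uniform point $u$ of the cube is a conditional expectation of a uniform sign vector. Distance to a convex set is convex, so Proposition A.4 also holds for $u$. With probability at least $1/2$, the point $u$ is therefore within $\ell_1$ distance $2\delta^4m$ of $\{N\le\rho\}$. Round the displacement toward zero to $\delta\mathbb Z^m$. This gives $z\in\mathbb Z^m$ with $\|z\|_1\le2\delta^3m$ and $N(u-\delta z)\le2\rho$. The number of possible $z$ is at most
$$\delta^{-2\delta^3m}\sum_{z\in\mathbb Z^m}\delta^{\|z\|_1}=\delta^{-2\delta^3m}\Big(\frac{1+\delta}{1-\delta}\Big)^m\le e^{3\delta m}.$$
Hence some fixed $u_0$ satisfies $\mathbb P(N(u-u_0)\le2\rho)\ge e^{-4\rho m}$.

On the cube, put $F(u)=e^{-mN(u-u_0)}$ and $G=(F-e^{-7\rho m})_+$. The average of $F$ is at least $e^{-6\rho m}$, and $\rho m\ge1$. So $\int G\ge\frac12\int F$. Since $N$ is 1-Lipschitz for $\ell_\infty$, we have $\|\nabla N\|_1\le1$ almost everywhere. Therefore
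$$\sum_j\int|\partial_jG|\le m\int F\le2m\int G.$$

On each coordinate segment of the cube, the two endpoint values of $G$ sum to at most $\int G+\int|G'|$. After extending $G$ by zero, its variation in direction $e_j$ is thus at most $\int G+2\int|\partial_jG|$. These variations sum to at most $5m\int G$.

Translation by $he_j$ changes a function in $L^1$ by at most $h$ times its variation in that direction. Take the probability measure with density proportional to $G$, and translate it by $-u_0$. ∎

### A.4 From an average coordinate to every coordinate

Fix any ordering of the indices, and label them $1,\dots,m$ in that order. Let $B_i$ stack the $A_j$ with $2^i\le j<2^{i+1}$. Let $Q_i$ be the orthogonal projection onto the span of the rows of $B_0,\dots,B_i$, with $Q_i=0$ for $i<0$. Put
$$k=\lceil\log_2(2q/\delta^2)\rceil,\qquad R_ix=\big(k^{-1/2}(Q_i-Q_{i-k})x,\ B_ix\big).$$
The projections are nested, so
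$$\sum_i|R_ix|^2\le2|x|^2.\tag{13}$$

Let $\Pi_i$ project orthogonally onto the range of $B_iQ_{i-k}$. Its rank is at most $q2^{i-k+1}\le\delta^22^i$. Since $B_i=B_iQ_i$,
$$B_i=\tilde B_iR_i,\qquad\text{where}\quad\tilde B_i(y,y')=\sqrt k\,(I-\Pi_i)B_iy+\Pi_iy'.$$
Restrict $\tilde B_i$ to the range of $R_i$. There it is a contraction, because $|B_ix|\le|R_ix|$. Its squared Frobenius norm is at most $(k+1)\delta^22^i$. Its blocks therefore form a system with the original $\psi_j$, and all but at most $2^i/20$ of them have Frobenius norm at most $\delta'=\sqrt{20(k+1)}\,\delta$.

In each group, apply Proposition A.5 to these blocks and set the remaining coordinates to zero. Let $P$ be the product of the resulting measures. By homogeneity and (13), $P$ is supported on $\{N\le14\rho(\delta')\}$.

Write $\Delta_j=\Delta(P,e_j/40)$. The sum of $\Delta_j$ over group $i$ is at most $2^i(1/20+3/40)=2^i/8$. Hence $\sum_{j\le l}\Delta_j\le l/4$ for every $l$. Summation by parts gives $\sum_jw_j\Delta_j\le1/4$ for every probability vector $w$ that is nonincreasing in the chosen order.

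Every probability vector is nonincreasing in some order. By the minimax theorem and convexity of total variation, a mixture $P^*$ of these $m!$ measures satisfies $\Delta(P^*,e_j/40)\le1/4$ for **every** $j$.

Apply Lemma A.1 with $v_j=e_j/240$. If $\bar u$ is the mean of $P^*$, then both $\bar u$ and $\bar u+\chi/240$ lie in $\{N\le14\rho(\delta')\}$. Consequently,
$$N(\chi)\le240\cdot28\,\rho(\delta')\lesssim\delta\log^2(1/\delta).$$
This proves Theorem 3.1. ∎

## B Proofs of the Pruning Guarantees

The direct sum of two systems has maps $A_j\oplus A_j'$ and functions $\psi_j(y)+\psi'_j(y')$. It is a system by Cauchy–Schwarz, and its seminorm dominates those of both summands.

### B.1 Partitions and sparse weights

**Lemma B.1.** *Let $0<\eta\le1/2$ and $\delta_\eta=c_q\eta/\log^2(1/\eta)$, with $c_q>0$ sufficiently small. Every system has the following properties.*

*(a) If $K$ is a power of two and $K\max_j\|A_j\|_F^2\le\delta_\eta^2$, the indices can be partitioned into $K$ sets $S$, each with $N(K\mathbf 1_S-\mathbf 1)\le\eta$.*

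*(b) There is $t\in[0,\infty)^m$ with $N(t-\mathbf 1)\le\eta$ and at most $1+\delta_\eta^{-2}\sum_j\|A_j\|_F^2$ nonzero entries.*

**Proof.** (a) Take the direct sum with the system $(A_j,|\cdot|^2)$, and call its seminorm $\hat N$. Suppose $2^i<K$ and $\hat N(2^i\mathbf 1_S-\mathbf 1)\le1$. Then $\sum_{j\in S}2^iA_j^\top A_j\preceq2I$. So the maps $2^{(i-1)/2}(A_j\oplus A_j)$, for $j\in S$, form a system with Frobenius norms at most $\delta_i=\sqrt{2^i/K}\,\delta_\eta$.

Theorem 3.1 splits $S$ into $S_+$ and $S_-$ with
$$\hat N(2^{i+1}\mathbf 1_{S_\pm}-2^i\mathbf 1_S)\lesssim\delta_i\log^2(1/\delta_i).$$
Start from all indices and split every set $\log_2K$ times. Along each branch, the errors sum to $O(\delta_\eta\log^2(1/\delta_\eta))$. For small $c_q$ this is at most $\eta$, which also maintains the hypothesis at every step.

(b) Choose a power of two $K\ge m$. Replace each nonzero $A_j$ by $k_j=\lceil K\|A_j\|_F^2/\delta_\eta^2\rceil$ copies of $A_j/\sqrt{k_j}$. Apply (a) and take the smallest set, whose size is at most $m/K+\delta_\eta^{-2}\sum_j\|A_j\|_F^2$. Let $t_j$ be $K/k_j$ times the number of copies of $j$ in that set. ∎

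### B.2 Proof of Theorems 3.2 and 3.3

Consider a hidden layer with incoming matrix $W$, bias $b$ and outgoing matrix $U$. Define
$$A_j(u,h,\tau)=\Big(\frac{\langle U_{\cdot j},u\rangle}{\|U\|},\ \frac{\langle W_{j\cdot},h\rangle}{\|W\|},\ \frac{b_j\tau}{|b|}\Big).$$
Take the direct sum of three systems:

- the maps $A_j$ with the function $\frac12y_1\sigma(y_2+y_3)$;
- the maps $A_j$ with the function $|y|^2$;
- the scalar maps $|U_{\cdot j}|/\|U\|_F$ with the function $y^2$.

This system has $q=7$, and its $j$th map has squared Frobenius norm at most $3\,\mathrm{lev}_j$.

Suppose $t\ge0$ and $N(t-\mathbf 1)\le\eta/4$, and put $T=\operatorname{diag}(t)$. The last two summands show that each of
$$\|UT^{1/2}\|^2,\qquad\|UT^{1/2}\|_F^2,\qquad\|T^{1/2}W\|^2,\qquad|T^{1/2}b|^2\tag{14}$$
is within a factor $1\pm\eta$ of its value at $T=I$.

For an input $h$ to the layer, let $a=\|W\||h|+|b|$. If $a>0$, test the first summand at $(u,\|W\|h/a,|b|/a)$ with $|u|=1$. This vector has squared norm at most $2$, so
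$$|U(T-I)\sigma(Wh+b)|\le\eta\,\|U\|\,(\|W\||h|+|b|).$$
The inequality is trivial if $a=0$. Propagating it through the remaining layers shows that gating changes the output by at most $\eta\Gamma_\theta(s)$. By (14), it multiplies $\Lambda_\theta$ and $\Gamma_\theta(s)$ by at most $1+\eta$.

Lemma B.1(a), applied with accuracy $\varepsilon/4$, now proves Theorem 3.2.

For Theorem 3.3, put $\eta=\varepsilon/(4L)$. Gate layers $1,\dots,L-1$ in order, using Lemma B.1(b) with accuracy $\eta/4$. When layer $\ell$ is reached, its outgoing matrix is unchanged. By (14), its incoming matrix has stable rank at most $3r_\ell$. This gives the stated width.

The total error is at most $L\eta e^{L\eta}\Gamma_\theta(s)$, and the certificate grows by a factor of at most $e^{L\eta}$. Multiply the last gate by $e^{-L\eta}$. This restores $\Lambda_{\theta'}\le\Lambda_\theta$ and changes the output by at most a further $L\eta e^{L\eta}\Gamma_\theta(s)$. Finally, $2L\eta e^{L\eta}\le\varepsilon$. ∎

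### B.3 Proof of Theorem 3.4

If two network outputs differ by $w$, the corresponding action distributions are within total variation distance $c_\pi|w|$. For Gaussians, the distance equals $2\Phi(|\Sigma^{-1/2}w|/2)-1$, where $\Phi$ is the standard normal distribution function. For softmax, the derivative of the probability vector along the segment has $\ell_1$ norm $\mathbb E_a|w_a-\mathbb E_{a'}w_{a'}|\le|w|$.

Suppose two processes have action distributions within distance $\tau$ whenever their histories agree. Couple them maximally until they first differ. The probability of a difference by step $t$ is at most $(t+1)\tau$, so their values differ by at most
$$2R_{\max}\tau\sum_{t\ge0}(t+1)\gamma^t=\alpha\tau.$$
For $\theta$ and $\theta'$ under the same adversary, take $\tau=c_\pi\varepsilon\Gamma$. For $\theta'$ with and without attack, take $\tau=c_\pi\Lambda_{\theta'}\varepsilon_{\rm adv}$ and use $\Lambda_{\theta'}\le\Lambda_\theta$. ∎

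### B.4 Proof of Theorem 3.5

(a) Let $n=\lfloor1/(100\varepsilon^2)\rfloor$. Use input coordinates $s_a$ and $s_{aj}$, for $a\le r$ and $j\le n$, and set
$$g(s)=\frac1{\sqrt{rn}}\sum_{a,j}\mathrm{ReLU}\Big(\frac{s_a+s_{aj}}{\sqrt n}\Big).$$
Here $\|W_1\|^2=1+1/n$, $\|W_1\|_F^2=2r$ and $\|W_2\|=1$. Thus $r_1+r_2\le3r$ and $\Lambda_\theta\le\sqrt2$.

A competitor with at most $rn/2$ first-layer neurons is constant on a subspace of $\{s_a=0\text{ for all }a\}$ of dimension at least $rn/2$. An extreme point of the intersection of this subspace with the cube $\{\|s\|_\infty\le1\}$ has at least $rn/2$ coordinates equal to $\pm1$. Normalizing it gives a unit vector $s$ with $\|s\|_1\ge\sqrt{rn/2}$. Therefore
$$g(s)+g(-s)=\frac{\|s\|_1}{n\sqrt r}\ge\frac1{\sqrt{2n}},\qquad g(0)=0.$$
At one of $0,s,-s$, the competitor errs by at least $1/(4\sqrt{2n})>\varepsilon\Lambda_\theta$. Since $rn/2\ge r/(400\varepsilon^2)$, the claim follows.

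(b) Put $k=2^n$ and $r=2k4^k$. List the subsets of $\{1,\dots,n\}$ as $B_0,\dots,B_{k-1}$. Let $\sigma_j$ interpolate linearly between $\sigma_j(0)=0$ and the values
$$\sigma_j(2^{-i}/\sqrt n)=\frac{2^{-i}}{2\sqrt n}\,\mathbf 1_{j\in B_i}\qquad(0\le i<k),$$
and extend it by constants. Each $\sigma_j$ is 1-Lipschitz. The network
$$g(s)_a=\frac1{\sqrt n}\sum_{j=1}^n\sigma_j(s_a/\sqrt n),\qquad a\le r,$$
has $\Lambda_\theta=1$ and $r_1=r_2=r$.

Consider any gating, meaning any reweighting of the neurons' contributions, that retains at most $nr/4$ neurons. At least $r/2$ of the blocks $a$ lose at least $n/2$ neurons. Among them, at least $4^k$ lose the same set $B_i$. Put $s_a=2^{-i}$ on $4^i$ of these blocks and $s_a=0$ elsewhere. Then $|s|=1$ and the pruned network outputs zero, whereas $|g(s)|=|B_i|/(2n)\ge1/4$. ∎
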